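# On the Cost Functions for Which Unweighted Sum of Radii Clustering Is Tractable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Behsaz and Salavatipour showed that a cheapest cover of an unweighted graph by at most $k$ balls of positive radius can be found in polynomial time when a ball costs its radius. We determine how far this result extends when a ball of radius $r$ costs $c(r)$. Here $c$ is any fixed nonnegative, nondecreasing, efficiently computable function with $c(1)>0$. Call radii $1\le r_1\le\dots\le r_t$ *unmergeable* if $c(r_i+r_j)>c(r_j)+\sum_{l\le i}c(r_l)$ for all $i<j$. We prove that the problem is W[2]-hard, parameterized by $k$, if $c$ has arbitrarily long unmergeable sequences. In every other case we give a deterministic polynomial time algorithm. For example, assuming FPT $\ne$ W[2], a convex cost is tractable if and only if $c(r)=ar+O(1)$ for some constant $a$. Already $c(r)=r-\lfloor\log_2 r\rfloor$ is W[2]-hard, although it can be solved in time $n^{O(\log^* n)}$.

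## 1 Introduction

Many clustering and network design tasks ask for a few balls that cover a set of points, where larger balls are more expensive. In the Minimum Sum of Radii (MSR) problem, the price of a ball is its radius. This problem is NP-hard in general metrics [12]. In contrast, Behsaz and Salavatipour [4] solved it in polynomial time on unweighted graphs, provided that singleton clusters are forbidden. Their proof begins with a merging step: two intersecting balls of radii $r_1$ and $r_2$ fit inside one ball of radius $r_1+r_2$, which costs no more.

This step has no slack, and the smallest change in the prices can invalidate it. We ask which changes make the problem hard.

Formally, a *cost function* is a nondecreasing function $c:\{0,1,2,\dots\}\to\mathbb{Q}_{\ge0}$ such that $c(1)>0$ and $c(r)$ is computable in time polynomial in $r$. For a fixed $c$, an instance of *$c$-MSR* consists of a connected unweighted graph $G=(V,E)$ on $n$ vertices and an integer $1\le k\le n$. The task is to cover $V$ with at most $k$ balls $B(v_i,r_i)$ of the shortest path metric, minimizing $\sum_i c(r_i)$. Disconnected graphs can be treated one component at a time, as in [4, Proposition 3]. Forbidding balls of radius zero amounts to setting $c(0)=c(1)$. Thus the problem solved in [4] is the case $c(r)=\max(r,1)$.

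### 1.1 Related Work

Without singletons and without the bound $k$, unweighted MSR is the broadcast domination problem. Heggernes and Lokshtanov [15] solved it in polynomial time. They pointed out that their method accommodates subadditive costs, while unrestricted costs can express Dominating Set. Broadcast domination is NP-complete if only the radii $1$ and $2$ are allowed [5]. Faul [9] studied combinatorial bounds for general costs. Drexler *et al.* [8] gave a polynomial time algorithm for general costs on graphs of bounded treewidth. We know of no earlier classification of the cost functions on arbitrary unweighted graphs.

For linear costs in a metric of aspect ratio $\Delta$, Gibson *et al.* [12] gave an exact algorithm with running time $n^{O(\log n\log\Delta)}$. Banerjee *et al.* [2] improved this to $n^{O(\log n\log\log n+\log\Delta)}$. Grandoni, Gupta and Yadav [14] recently found a randomized polynomial time approximation scheme, and Feng *et al.* [10] found a faster deterministic one. On the negative side, Kumar *et al.* [16] proved W[1]-hardness on weighted bipartite graphs, and Gadekar [11] proved W[2]-hardness in general metrics. These lower bounds use weighted edges.

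### 1.2 Our Results

The complexity of $c$-MSR is governed by one number.

**Definition 1** A sequence of integers $1\le r_1\le\dots\le r_t$ is *unmergeable* if
$$c(r_i+r_j)>c(r_j)+\sum_{l=1}^{i}c(r_l)\qquad\text{for all }1\le i<j\le t.\tag{1}$$
We write $\tau(c)$ for the supremum of the lengths of unmergeable sequences, and $\tau_c(R)$ for the largest length of one with $r_t\le R$.

Subsequences of unmergeable sequences are unmergeable, and every subadditive $c$ has $\tau(c)=1$. Our first result is the lower bound.

**Theorem 1** *If $\tau(c)=\infty$, then $c$-MSR is W[2]-hard with parameter $k$. Moreover, unless FPT = W[2], it has no $(1+\epsilon)$-approximation algorithm with running time $f(k,\epsilon)n^{O(1)}$ for any computable $f$. If also $c(0)>0$, the same assumption excludes a $(1+\epsilon)$-approximation in time $f(\epsilon)n^{O(1)}$ even when the number of balls is unrestricted.*

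Most of our work goes into showing that this lower bound covers every hard case.

**Theorem 2** *If $\tau(c)<\infty$, then $c$-MSR has a deterministic polynomial time exact algorithm.*

Hence, assuming FPT $\neq$ W[2], the exact algorithm of [4] has a counterpart for $c$ precisely when $\tau(c)$ is finite. The value $c(0)$ does not appear in (1). The boundary is therefore the same whether singletons are forbidden, charged, or free (as they are for $c(r)=r$).

For two natural families the criterion takes a simple form.

**Theorem 3** *Let $c$ be a cost function.*

1. *If $c$ is convex on the positive integers, then $\tau(c)<\infty$ if and only if $c(r)=ar+O(1)$ for some constant $a$.*
2. *If $c(r)=\min\{a\in A:a\ge r\}$ for an infinite set $A$ of positive integers, then $\tau(c)<\infty$ if and only if the gaps between consecutive elements of $A$ are bounded.*

The second family describes MSR with radii restricted to $A$. For instance, odd radii give a polynomial time problem, and prime radii give a W[2]-hard one.

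One cannot replace W[2]-hardness by NP-hardness in Theorem 1 unless NP has quasi-polynomial time algorithms. Indeed, close to the boundary the running time is barely superpolynomial.

**Theorem 4** *Suppose that, for some constant $L$, we have $c(r)\ge r/L$ and $c(r+1)-c(r)\le L$ for all $r\ge1$. Then $c$-MSR can be solved in time $n^{O(\tau_c(n))}$.*

*If $c(r)=r-\lfloor\sqrt r\rfloor+1$ for $r\ge1$, this is $n^{O(\log\log n)}$. For this $c$ there is a function $t(N)=\Theta(\log\log N)$ such that Set Cover instances of size $N$ asking for $t(N)$ sets reduce to $c$-MSR in polynomial time. Both statements hold for $c(r)=r-\lfloor\log_2r\rfloor$ with $\log^*$ in place of $\log\log$.*

For these two functions, an exponent of smaller order would solve the corresponding Set Cover instances in time $N^{o(t)}$.

We briefly describe the proofs. Theorem 1 adapts the reductions with geometrically increasing radii from [11, 12]. In an unweighted graph the center of a ball can slide along a path, and (1) says that sliding in order to merge balls never pays.

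For Theorem 2, the path-or-cycle structure of [4, 15] is unavailable, since optimal balls may overlap. We show instead that finiteness of $\tau(c)$ forces two weaker properties. Few large optimal balls come near any vertex, and the optimal balls inside a ball of radius $s$ have total diameter $O(s)$. As in [13], we can then guess the balls that cross a boundary. To keep the number of subproblems polynomial, we store partial solutions only for balls of $G$. We obtain solutions for other regions by restricting the stored ones.

Section 2 fixes notation. Sections 3 and 4 prove Theorems 1 and 2, Section 5 proves Theorems 3 and 4, and Section 6 lists open questions.

## 2 Preliminaries

We assume $n\ge2$. Let $d$ be the shortest path metric and $B(v,r)=\{u:d(u,v)\le r\}$. The diameter $\mathrm{diam}(Q)$ of a vertex set is always measured in $G$. A set $X$ *cuts* $Q$ if $Q$ meets $X$ but is not contained in $X$. A partition *splits* $Q$ if one of its parts cuts $Q$. The triangle inequality gives the following.

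**Observation 1** *The integers $\rho$ for which $B(x,\rho)$ cuts $Q$ satisfy $d(x,Q)\le\rho<d(x,Q)+\mathrm{diam}(Q)$.*

Solutions need only radii less than $n$. We identify a ball of a solution with its center and radius, and number these balls from $1$ to $n^2$. If ball number $i$ has radius $r$, its *weight* is the vector $(c(r),1,2^i)$. The weight $\mathrm{wt}(\mathcal F)$ of a family is the sum of the weights of its balls. Weights are compared lexicographically, and distinct families have distinct weights.

**Definition 2** The *canonical solution* $\mathcal O$ is the cover of $V$ by at most $k$ balls that has minimum weight. For $X\subseteq V$, we write $\mathcal O[X]$ for the family of balls of $\mathcal O$ contained in $X$.

As in [4], this is an optimal solution with the fewest balls. The third coordinate makes it unique.

**Lemma 1** *Every ball of $\mathcal O$ has a private vertex, that is, one lying in no other ball of $\mathcal O$. Every family $\mathcal A\subseteq\mathcal O[B(x,\rho)]$ has cost at most $c(\rho)$, and the inequality is strict if $|\mathcal A|\ge2$.*

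**Proof.** A ball without a private vertex could be deleted. If the second claim failed, replacing $\mathcal A$ by $B(x,\min(\rho,n-1))$ would give a feasible cover of smaller weight. ■

We will use the hitting sets of Linial, Luby, Saks and Zuckerman.

**Proposition 1** [17] *Given positive integers $D,q$ and a rational $\gamma\in(0,1)$, one can deterministically construct, in time polynomial in $Dq/\gamma$, a subset of $\{1,\dots,D\}^q$ that meets every product $J_1\times\dots\times J_q\subseteq\{1,\dots,D\}^q$ of size at least $\gamma D^q$.*

## 3 The Lower Bound

An instance of Set Cover consists of a universe $U$, a family $\mathcal S$ of subsets of $U$, and an integer $t$. It asks whether at most $t$ members of $\mathcal S$ cover $U$. The problem is W[2]-hard with parameter $t$ [7]. We may assume that $t\ge2$, that $U\neq\emptyset$, and that every element belongs to some set. Let $N=|U|+|\mathcal S|$.

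**Lemma 2** *Given such an instance, an unmergeable sequence $r_1,\dots,r_t$, and an integer $K\ge t$, one can construct a connected unweighted graph $G$ and rationals $Z,\delta>0$ in time polynomial in $N+K+r_t$. The numbers $Z$ and $\delta$ depend only on $c$ and the sequence, and the following hold.*

1. *If the answer is yes, then $G$ has a cover of cost $Z$ by $t$ balls of positive radius.*
2. *If the answer is no, then every cover of $G$ by at most $K$ balls either costs at least $Z+\delta$, or has more than $t$ balls and costs at least $Z+c(0)$.*

**Proof.** First replace each $r_i$ by the largest integer having the same cost. This integer exists and is less than twice the original $r_t$, because $c(r_i+r_j)>c(r_i)$ for $j\ne i$. The replacement preserves the order of the sequence and the inequalities (1). We now have $c(r_i+1)>c(r_i)$ for every $i$. Let $Z=\sum_ic(r_i)$. Let $\delta$ be the minimum of the differences $c(r_i+1)-c(r_i)$ and of the slacks in (1).

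The graph has a vertex for each element of $U$, and a gadget for each $i\in\{1,\dots,t\}$. Gadget $i$ is built as follows.

- For each $S\in\mathcal S$, take a path on $r_i$ vertices. Call its first vertex $x_{i,S}$, and join its last vertex to every element of $S$.
- Make $X_i=\{x_{i,S}:S\in\mathcal S\}$ a clique.
- Add $K+1$ further paths on $r_i$ vertices, called *legs*. Join the first vertex of each leg to all of $X_i$. The last vertex of a leg is its *tip*.

The ball $B(x_{i,S},r_i)$ consists of gadget $i$ and the elements of $S$. This proves the first claim.

For the second claim, note that $d(X_i,U)=r_i$ and that every path between two gadgets passes through $U$. So $d(X_i,X_j)\ge r_i+r_j$ for $i\ne j$.

Consider a cover by at most $K$ balls. For each $i$, some ball $B(z,\rho)$ of the cover contains two tips of gadget $i$. Assign $i$ to one such ball. At least one of the two legs does not contain $z$, and every path from $z$ to its tip passes through $X_i$. Therefore
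$$\rho\ge d(z,X_i)+r_i.\tag{2}$$

Suppose that a ball receives at least two indices, and let $i<j$ be the two largest. Adding (2) for $i$ and $j$ gives $2\rho\ge d(X_i,X_j)+r_i+r_j$, so $\rho\ge r_i+r_j$. By (1), this ball costs at least $\delta$ more than the sum of $c(r_l)$ over its indices $l$.

Suppose instead that a ball receives only the index $i$. By (2), either it costs at least $c(r_i)+\delta$, or $\rho=r_i$ and $z\in X_i$.

It follows that a cover of cost less than $Z+\delta$ contains a ball $B(x_{i,S_i},r_i)$ for every $i$. These $t$ balls cost $Z$ together. If the answer is no, they miss an element of $U$, and the cover contains a further ball. ■

**Proof of Theorem 1.** Since $\tau(c)=\infty$, exhaustive search finds an unmergeable sequence of length $t$ in time depending only on $t$. Apply Lemma 2 with $K=t$, and set $k=t$. The optimum is at most $Z$ for a yes-instance and at least $Z+\delta$ for a no-instance. This is a parameterized reduction. A $(1+\epsilon)$-approximation with $\epsilon=\delta/(2Z)$ distinguishes the two cases, and this $\epsilon$ is computable from $t$.

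If $c(0)>0$ and the number of balls is unrestricted, take $K=\lceil Z/c(0)\rceil\ge t$. A cover with more than $K$ balls costs at least $Z+c(0)$. So the same argument applies with $\min(\delta,c(0))$ in place of $\delta$. ■

## 4 An Exact Algorithm for All Remaining Costs

### 4.1 Structure of the Canonical Solution

We first show that a finite $\tau(c)$ prevents large balls from being much more expensive, per unit of radius, than small ones.

**Lemma 3** *If $\tau(c)<\infty$, then $C=2^{\tau(c)+1}$ satisfies*
$$\frac{c(s)}{s}\le C\,\frac{c(r)}{r}\qquad\text{for all }1\le r\le s.\tag{3}$$

**Proof.** Let $t=\tau(c)+1$, and suppose that (3) fails for $r$ and $s$. For $1\le l\le t$, put $\sigma_l=2^{l-1}c(r)/r$. Let $a_l$ minimize $c(a)-\sigma_la$ over the integers $1\le a\le2s$.

Comparison with $a=r$ shows that $c(a_l)\le\sigma_la_l$. For $s\le a\le2s$ we have $c(a)\ge c(s)>2s\sigma_t\ge\sigma_la$. Hence $a_l<s$. Adding the inequalities that compare $a_l$ with $a_{l+1}$ in their two minimization problems gives $(\sigma_{l+1}-\sigma_l)(a_{l+1}-a_l)\ge0$. Hence $a_1\le\dots\le a_t$.

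For $i<j$ we have $a_i+a_j\le2s$, so the choice of $a_j$ yields
$$c(a_i+a_j)-c(a_j)\ \ge\ \sigma_ja_i\ >\ \sum_{l\le i}\sigma_la_l\ \ge\ \sum_{l\le i}c(a_l).$$
Thus $a_1,\dots,a_t$ is unmergeable, a contradiction. ■

**Lemma 4** *If (3) holds, then for every vertex $x$ and integer $s\ge1$, the balls of $\mathcal O[B(x,s)]$ have total diameter at most $2Cs$.*

**Proof.** Such a ball of radius $r$ has diameter at most $2\min(r,s)$, which is at most $2Cs\cdot c(r)/c(s)$. This is trivial for $r=0$, follows from (3) for $1\le r\le s$, and follows from monotonicity for $r>s$. Sum over the balls and apply Lemma 1. ■

**Definition 3** The *density* of $\mathcal O$ is the maximum, over vertices $x$ and integers $s\ge1$, of the number of balls of $\mathcal O$ that have radius at least $s$ and meet $B(x,s)$.

The next lemma uses the center-shifting argument of [4, Lemmas 1 and 2].

**Lemma 5** *Suppose that distinct balls $B(v_1,r_1),\dots,B(v_m,r_m)$ of $\mathcal O$ meet $B(x,s)$, where $r_1\le\dots\le r_m$. Then*
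$$c(r_i+r_j+s)>c(r_j)+\sum_{l\le i}c(r_l)\qquad\text{for all }i<j.\tag{4}$$

**Proof.** Let $z$ lie on a shortest path from $x$ to $v_j$, at distance $\min(d(x,v_j),r_j-r_i)$ from $x$. Since $d(x,v_j)\le r_j+s$, we have $d(z,v_j)\le r_i+s$. So $B(z,r_i+r_j+s)$ contains the $j$th ball. It also contains the $l$th ball for each $l\le i$, because the vertices of that ball are within distance $(r_j-r_i)+s+2r_l$ of $z$. Now apply Lemma 1. ■

Inequality (4) differs from (1) by the shift $s$, which can change the cost by a large amount. We show that large and small changes both lead to unmergeable sequences.

**Lemma 6** *If $t=\tau(c)+1$ is finite, then the density of $\mathcal O$ is less than $t^3+t^2$.*

**Proof.** Otherwise (4) holds for radii $s\le r_1\le\dots\le r_m$ with $m=t(t^2+t)$. Divide the indices into $t$ consecutive blocks of length $t^2+t$. Call an index $j$ *steep* if $c(r_j+s)-c(r_j)>t\,c(r_b)$, where $b$ is the first index of its block.

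Suppose that every block has a steep index. Choose one from each block, forming a set $I$. Let $i<j$ belong to $I$, and let $b$ be the first index of the block of $j$. Since $r_i\ge s$ and $i<b$,
$$c(r_i+r_j)\ \ge\ c(r_j+s)\ >\ c(r_j)+t\,c(r_b)\ \ge\ c(r_j)+\sum_{l\in I,\ l\le i}c(r_l).$$
So $(r_l)_{l\in I}$ is unmergeable.

Suppose instead that the block starting at $b$ has no steep index. Let $I$ consist of its last $t$ indices, and put $r_l'=r_l+s$. The first $t^2$ indices of the block each have cost at least $c(r_b)$. For $i<j$ in $I$, inequality (4) therefore gives
$$c(r_i'+r_j')\ >\ c(r_j)+\sum_{l\in I,\ l\le i}c(r_l)+t^2c(r_b)\ \ge\ c(r_j')+\sum_{l\in I,\ l\le i}c(r_l').$$
The last step increases at most $t$ terms, each by at most $t\,c(r_b)$. So $(r_l')_{l\in I}$ is unmergeable.

In both cases we have an unmergeable sequence of length $t>\tau(c)$, a contradiction. ■

### 4.2 Partitions That Split Few Balls

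This subsection does not involve $c$. It combines region growing [1], geometrically distributed radii [3], and reweighting to obtain a short list of decompositions [6]. The closest earlier construction is that of Feng *et al.* [10]. They also charge split balls to newly reached balls, fix the centers before the radii, and derandomize with hitting sets. We need a stand-alone statement and prove it in full.

**Lemma 7** *Given integers $1\le s\le n$ and $\Lambda\ge1$, one can compute in time $n^{O(\Lambda)}$ a list $\Pi_s$ of partitions of $V$ with the following properties.*

1. *Every part lies in a ball of radius $s-1$.*
2. *For every family $\mathcal A$ of nonempty vertex sets of total diameter at most $\Lambda s$, some partition in $\Pi_s$ splits at most $256\Lambda^2$ members of $\mathcal A$.*

**Proof.** Let $h=\lfloor s/4\rfloor$. By binary search, find a rational $\eta\in(0,1)$ with $O(\log n)$ bits such that $n^{-16}\le\eta^s\le n^{-8}$.

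A *base* is a sequence of balls $B(v_1,a_1),\dots,B(v_q,a_q)$ covering $V$, with $q\le n$ and all $a_j\le h$. For a base, let $R_j$ be the set of vertices outside its first $j-1$ balls, and define
$$e_j(y)=\max(0,\,d(v_j,y)-a_j),\qquad \Phi(y)=\sum_{j:\ y\in R_j}\eta^{2e_j(y)}.$$
A vector of *offsets* $\xi\in\{0,\dots,2h\}^q$ turns a base into a partition: each vertex is assigned to the first ball $B(v_j,a_j+\xi_j)$ that contains it. Since $3h<s$, this partition has the first property.

*Step 1: we construct $n^2$ bases over which the average of $\Phi(y)$ is at most $7$, for every $y$.*

Suppose that we are given positive vertex weights with $w(y)\ge w(V)/(2n)$ for all $y$. While $R_j\neq\emptyset$, pick $v_j\in R_j$, and let $a_j\ge0$ maximize $\eta^a\,w(B(v_j,a)\cap R_j)$. Comparison with $a=0$ gives $\eta^{a_j}\ge1/(2n)\ge\eta^{s/4}$, so $a_j\le h$.

Put $w_j=w(B(v_j,a_j)\cap R_j)$. By maximality, $w(B(v_j,a_j+i)\cap R_j)\le\eta^{-i}w_j$. Hence
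$$\sum_{y\in R_j}w(y)\eta^{2e_j(y)}=\sum_{i\ge0}(1-\eta^2)\eta^{2i}\,w(B(v_j,a_j+i)\cap R_j)\le(1+\eta)w_j.$$
Summing over $j$ shows that this base satisfies $\sum_yw(y)\Phi(y)\le2w(V)$.

Now start with $u(y)=1$ for all $y$, and perform $n^2$ rounds. In each round, construct a base for the weights $w(y)=u(y)+u(V)/n$, and multiply each $u(y)$ by $1+\Phi(y)/n$. A round multiplies $u(V)$ by at most $1+4/n$. Since $0\le\Phi(y)\le n$, it multiplies $u(y)$ by at least $2^{\Phi(y)/n}$. If $\bar\Phi(y)$ denotes the average over the rounds, we obtain $2^{n\bar\Phi(y)}\le ne^{4n}$. Thus $\bar\Phi(y)\le7$. All numbers have polynomially many bits.

*Step 2: for one of these bases, a large product set of offsets is good for $\mathcal A$.*

Discard the members of $\mathcal A$ of diameter zero, which cannot be split. For $Q\in\mathcal A$, write $\ell_Q=\mathrm{diam}(Q)$ and fix $y_Q\in Q$. By Step 1, we can fix a base with
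$$\sum_{Q}\ell_Q\,\Phi(y_Q)\le7\Lambda s.\tag{5}$$

Put $\theta=\eta^4$ and $\beta=\ln(1/\theta)$, so that $\beta s\le64\ln n$. Consider the distribution $p(i)=(1-\theta)\theta^i$ on the nonnegative integers. We use three estimates.

- Every $i\le2h$ has $p(i)\ge n^{-34}$, because $1-\theta\ge(1-\theta^s)/s\ge n^{-2}$.
- The integers greater than $h$ have probability $\theta^{h+1}\le n^{-8}$.
- The $\ell$ consecutive integers starting at $e$ have probability at most $\beta\ell\theta^e$.

We define sets of offsets $I_1,\dots,I_q$ in order. Initially all members of $\mathcal A$ are *live*. Stage $j$ *retires* some live sets, and $M_j$ denotes their total diameter. Thus $\sum_jM_j\le\Lambda s$.

At stage $j$, put $e_Q=\min_{y\in Q}e_j(y)$ for each live $Q$. Say that offset $i$ cuts $Q$ if $B(v_j,a_j+i)$ does. This requires $e_Q\le i<e_Q+\ell_Q$. An offset is *safe* if it cuts no live set. Let $m(i)$ be the total diameter of the live sets with $e_Q\le i$. At most $m(i)$ offsets in $[0,i]$ are unsafe.

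*Case 1: $16m(h)>h$.* Some offset in $[h,2h]$ cuts at most $\Lambda s/(h+1)\le4\Lambda$ live sets. Let $I_j$ consist of this offset, and retire every live set that the corresponding ball meets. Then $p(I_j)\ge n^{-34}$ and $M_j\ge m(h)\ge(h+1)/16>s/64$. So this case occurs at most $64\Lambda$ times.

In the remaining cases, let $b$ be the largest integer in $[0,h]$ with $8m(b)\ge b$. Let $I_j$ be the set of safe offsets in $[b,h]$. Then retire the sets with $e_Q\le b$, and call the other live sets *survivors*. Writing $M=M_j=m(b)$, we have
$$b\le8M,\qquad16M\le h,\qquad m(i)<i/8\ \text{ for }b<i\le h.\tag{6}$$

*Case 2: $16m(h)\le h$ and $\beta M\ge1/36$.* By (6) we have $m(16M)<2M$. So at least $6M$ offsets in $[8M,16M]$ belong to $I_j$, and
$$p(I_j)\ \ge\ 6M(1-\theta)\theta^{16M}\ \ge\ 6(1-\theta^M)\theta^{16M}\ \ge\ \exp(-2-16\beta M)\ \ge\ \exp(-88\beta M).$$

*Case 3: $16m(h)\le h$ and $\beta M<1/36$.* Let $\pi_j$ be the probability of the offsets in $[0,h]$ that cut a survivor. These offsets exceed $b$. By (6), they form at most an eighth of every initial interval of the nonnegative integers. Since $p$ is decreasing, $\pi_j\le1/8$.

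An integer outside $I_j$ is less than $b$, or exceeds $h$, or cuts a set retired at this stage, or is counted in $\pi_j$. Therefore
$$1-p(I_j)\le9\beta M+\pi_j+n^{-8}\le1/2,$$
and so $p(I_j)\ge\exp(-18\beta M-2\pi_j-2n^{-8})$.

We next bound the sum of the $\pi_j$ over the stages in Case 3. A survivor $Q$ that contributes to $\pi_j$ has $b<e_Q\le h$. By (6), $\ell_Q\le m(e_Q)<e_Q$, and hence $e_j(y_Q)\le2e_Q$. Its contribution is thus at most
$$\beta\ell_Q\theta^{e_Q}\le\beta\ell_Q\eta^{2e_j(y_Q)}.$$
In all three cases, a live set that meets the current base ball is retired. So $y_Q\in R_j$, and (5) gives $\sum_j\pi_j\le7\beta\Lambda s$. Altogether,
$$\prod_jp(I_j)\ \ge\ n^{-34\cdot64\Lambda}\exp(-102\beta\Lambda s-1)\ \ge\ n^{-9000\Lambda}.$$

Take any $\xi\in I_1\times\dots\times I_q$. Every $Q$ is retired at some stage, since the base covers $V$, and the enlarged ball of that stage meets $Q$. So $Q$ is still live at the start of the first stage whose enlarged ball meets it. If this ball does not cut $Q$, then $Q$ lies in a single part. Live sets are cut only in Case 1. Hence the partition splits at most $64\Lambda\cdot4\Lambda$ sets.

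*Step 3: we hit the product set.*

Let $D=n^{35}$. Fix a map from $\{1,\dots,D\}$ to $\{0,\dots,2h\}$ under which each $i$ has at least $\lfloor Dp(i)\rfloor\ge(1-1/n)Dp(i)$ preimages. The preimage of $I_1\times\dots\times I_q$ is a product set of size at least $\frac14n^{-9000\Lambda}D^q$. For each base, apply Proposition 1 with $\gamma=\frac14n^{-9000\Lambda}$, convert the resulting vectors to offsets, and put their partitions in $\Pi_s$. This construction does not depend on $\mathcal A$, and it takes time $n^{O(\Lambda)}$. ■

### 4.3 The Algorithm

Let $C$ be an integer satisfying (3), and let $\lambda$ bound the density of $\mathcal O$. Put
$$\Lambda=4C,\qquad\mu=\lambda+12C+256\Lambda^2.$$

Recursing on the parts from Lemma 7 would multiply the number of subproblems at every scale. Algorithm 1 instead builds one list $\mathcal L_s$ of families of balls for each radius $s$. It looks for the solution of a part inside the families of the previous list.

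---

**Algorithm 1**

**Input:** A connected graph $G$ and an integer $k$

**Output:** The canonical solution $\mathcal O$

1. Let $\mathcal L_0$ contain the empty family and the families $\{B(x,0)\}$ for $x\in V$.
2. **for** $s=1,\dots,n-1$ **do**
3. &emsp;Compute $\Pi_s$ by Lemma 7, and set $\mathcal L_s=\emptyset$.
4. &emsp;**for all** $x\in V$, $s\le\rho<2s$, $\mathcal P\in\Pi_s$, $0\le\kappa\le k$, and families $\mathcal T$ of at most $\mu$ balls **do**
5. &emsp;&emsp;For each $P\in\mathcal P$, let $W_P$ be the set of vertices of $P\cap B(x,\rho)$ not covered by $\mathcal T$.
6. &emsp;&emsp;For each $P\in\mathcal P$ and $\mathcal F\in\mathcal L_{s-1}$, call $\{B\in\mathcal F:B\cap W_P\ne\emptyset\}$ an *option* for $P$ if it covers $W_P$.
7. &emsp;&emsp;Choose one option per part so that the sizes sum to at most $\kappa$ and the sum of the weights is minimum.
8. &emsp;&emsp;If such a choice exists, add the union of $\mathcal T$ and the chosen options to $\mathcal L_s$.
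9. **return** the minimum weight family in $\mathcal L_{n-1}$ that covers $V$ with at most $k$ balls.

---

Together with Lemmas 3 and 6, the following theorem implies Theorem 2.

**Theorem 5** *If (3) holds and $\mathcal O$ has density at most $\lambda$, then Algorithm 1 returns $\mathcal O$ in time $n^{O(\lambda+C^2)}$.*

**Proof.** Each iteration of Step 4 adds at most one family. So $|\mathcal L_s|\le n^{O(\mu+\Lambda)}$, whatever the size of $\mathcal L_{s-1}$. Step 7 is a dynamic program over the parts and the number of balls used so far. The bound on the running time follows.

For correctness, we prove the following by induction on $s$: for every $x$, the list $\mathcal L_s$ contains a family $\mathcal F$ with
$$\mathcal O[B(x,s)]\subseteq\mathcal F\subseteq\mathcal O.\tag{7}$$
For $s=n-1$, this says that $\mathcal O\in\mathcal L_{n-1}$. For $s=0$, it holds because every ball of positive radius has at least two vertices.

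Let $s\ge1$ and fix $x$. We first choose $\rho$. Among the balls of $\mathcal O$ that meet $B(x,2s)$, at most $\lambda$ have radius at least $2s$. The others lie in $B(x,6s)$, so their total diameter is at most $12Cs$ by Lemma 4. By Observation 1 and averaging, there is an integer $s\le\rho<2s$ such that $X=B(x,\rho)$ cuts at most $\lambda+12C$ balls of $\mathcal O$.

By Lemma 4, the family $\mathcal O[X]$ has total diameter at most $\Lambda s$. Choose $\mathcal P\in\Pi_s$ that splits at most $256\Lambda^2$ of its balls. Let $\mathcal T$ consist of these split balls and the balls of $\mathcal O$ cut by $X$. Then $|\mathcal T|\le\mu$. Put $\mathcal A=\mathcal O[X]\setminus\mathcal T$ and $\kappa=|\mathcal A|$, and consider the iteration with these choices. Note that $\mathcal A$ is the disjoint union of the families $\mathcal O[P\cap X]$ for $P\in\mathcal P$.

A ball of $\mathcal O$ meets $W_P$ if and only if it lies in $P\cap X$. Indeed, a ball meeting $W_P$ is not in $\mathcal T$, so it lies in $X$ and is not split. Conversely, a ball inside $P\cap X$ is not in $\mathcal T$, so its private vertex belongs to $W_P$. In particular, $\mathcal O[P\cap X]$ covers $W_P$.

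The part $P$ lies in some ball $B(y,s-1)$. By induction, $\mathcal L_{s-1}$ contains a subfamily of $\mathcal O$ that includes $\mathcal O[P\cap X]$. Step 6 restricts this subfamily to exactly $\mathcal O[P\cap X]$, which is therefore an option for $P$.

It follows that Step 7 finds a choice. The union $\mathcal A'$ of the chosen options satisfies $|\mathcal A'|\le|\mathcal A|$ and $\mathrm{wt}(\mathcal A')\le\mathrm{wt}(\mathcal A)$. The family $\mathcal O\setminus\mathcal A$ includes $\mathcal T$ and covers $V\setminus X$, while $\mathcal A'$ covers every $W_P$. So $(\mathcal O\setminus\mathcal A)\cup\mathcal A'$ is feasible. The minimality of $\mathcal O$ forces $\mathrm{wt}(\mathcal A')=\mathrm{wt}(\mathcal A)$, and hence $\mathcal A'=\mathcal A$. Step 8 thus adds $\mathcal T\cup\mathcal A$, which satisfies (7). ■

## 5 Particular Cost Functions

We begin with one sufficient condition for each side of the boundary.

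**Lemma 8** *If $c(a+b)-c(a)-c(b)$ is bounded above for $a,b\ge1$, then $\tau(c)<\infty$. If $c(r+1)-c(r)$ is unbounded, then $\tau(c)=\infty$.*

**Proof.** In the first case, (1) with $i=t-1$ and $j=t$ bounds $(t-2)c(1)$. In the second case, choose $r_1<r_2<\cdots$ in turn so that $c(r_j+1)-c(r_j)>\sum_{l<j}c(r_l)$. Every initial segment is unmergeable. ■

**Proof of Theorem 3.** The second statement follows from Lemma 8. Bounded gaps give $c(r)=r+O(1)$, and unbounded gaps give unbounded increments.

For the first statement, Lemma 8 shows that $c(r)=ar+O(1)$ implies $\tau(c)<\infty$. Conversely, let $c$ be convex with $\tau(c)<\infty$. Its increments are nondecreasing and, by Lemma 8, have a finite limit $a$. The function $g(r)=ar-c(r)$ is nondecreasing for $r\ge1$, and we must show that it is bounded.

Suppose that it is not. We choose $r_1<r_2<\cdots$ in turn, maintaining $g(r_j)>\sum_{l<j}c(r_l)$. For each $r_i$ already chosen,
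$$\lim_{r\to\infty}\big(c(r+r_i)-c(r)\big)=ar_i=c(r_i)+g(r_i)>\sum_{l\le i}c(r_l).$$
So every sufficiently large $r_j$ satisfies both the maintained condition and (1) for all $i<j$. This contradicts $\tau(c)<\infty$. ■

**Proof of Theorem 4.** We may take $L$ to be an integer. The ratio $c(r)/r$ lies between two positive constants, so (3) holds with a constant $C$.

Consider radii $s\le r_1\le\dots\le r_m<n$ satisfying (4), with $m>L^2$. Removing the shift $s$ lowers the left side of (4) by at most $Ls$. The first $L^2$ radii together cost at least $Ls$. Deleting them therefore leaves an unmergeable sequence. So the density of $\mathcal O$ is at most $\tau_c(n)+L^2$. We can compute $\tau_c(n)$ in time $n^{O(\tau_c(n))}$ by testing all sequences of length $1,2,\dots$ until none is unmergeable. Theorem 5 now gives the claimed running time.

Both examples have the form $c(r)=r-g(r)$, with $g$ nondecreasing and $0\le g(r)\le r/2$. So they satisfy the hypothesis with $L=2$. Condition (1) becomes
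$$g(r_i)-\big(g(r_i+r_j)-g(r_j)\big)>\sum_{l<i}c(r_l).\tag{8}$$
This implies $r_{i-1}<2g(r_i)\le r_i$ for $2\le i<t$. Consequently $\tau_c(n)=O(\log\log n)$ for $g(r)=\lfloor\sqrt r\rfloor-1$, and $\tau_c(n)=O(\log^*n)$ for $g(r)=\lfloor\log_2r\rfloor$.

For the reductions, take $r_1=4$ and $r_{j+1}=r_j^4$ in the first example. Take $r_1=2$ and $r_{j+1}=4^{r_j}$ in the second. In both, $g(r_i+r_j)=g(r_j)$ for $i<j$, and $g(r_i)>\sum_{l<i}r_l$. So (8) holds. Let $t(N)$ be the number of terms that are at most $N$. This is $\Theta(\log\log N)$ and $\Theta(\log^*N)$, respectively. Lemma 2 with $K=k=t(N)$ is then a polynomial time reduction. ■

**Remark 1** The tractable costs go beyond those that are subadditive up to an additive constant. Let $c(r)=r+\varphi(r)$, where
$$\varphi(r)=m2^{-m}\min(r-2^m,\ 2^{m+1}-r)\qquad\text{for }2^m\le r\le2^{m+1}.$$
Then $c(2^{m-1}+2^m)-c(2^{m-1})-c(2^m)=m/2$ is unbounded, but $\tau(c)\le3$. To see this, suppose that $r_1,\dots,r_4$ is unmergeable and $2^m\le r_4<2^{m+1}$. The pair $(3,4)$ in (1) gives $r_1+r_2<\varphi(r_3+r_4)\le(m+1)/2$, and in particular $m\ge4$. The pair $(2,4)$ then gives the contradiction
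$$1<\varphi(r_2+r_4)-\varphi(r_4)\le r_2\,m2^{-m}<1.$$

## 6 Concluding Remarks

Assuming FPT $\ne$ W[2], we have determined all cost functions for which exact ball covering of unweighted graphs takes polynomial time. A failure of the merging step of [4] is harmless if it involves boundedly many balls at once. If it can involve arbitrarily many, the problem encodes Set Cover.

Several questions remain. Our exponent for a general tractable cost is $2^{O(\tau(c))}$, and we have not tried to optimize its constants. We do not know the best exponent for a given $c$. On the hard side, it would be interesting to characterize the costs for which the problem is NP-hard, since Theorem 4 shows that some hard costs admit quasi-polynomial time algorithms. Finally, Theorem 1 excludes efficient approximation schemes, but it leaves open which of the hard costs admit a polynomial time approximation scheme.
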